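# The Worst-Case Speedup of Nested Dataflow Programs on Multilevel Cache Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The nested dataflow (ND) model of Dinh, Simhadri and Tang removes artificial dependencies from fork-join programs, so that a program can have both small span and small cache complexity. For fork-join programs, these two properties imply linear speedup on a hierarchy of private caches. We determine what they imply for ND programs on two classes of machines.

Consider $p$ processors, a constant number $h$ of cache levels with miss costs $C_1\le\dots\le C_h$, and race-free programs whose span is subpolynomial in their serial running time. If all caches are private, the worst-case speedup of the best schedule is $\Theta(\max\{1,s\})$, where $s$ solves
$$s^2\prod_{i<h}R_i\min\{s,R_i\}=p,\qquad R_i=C_{i+1}/C_i .$$
In particular, if $C_h\ge pC_1$, some ND programs of logarithmic span admit only constant speedup. If $q$ processors share each second-level cache and $C_2\ge pC_1$, the worst-case speedup is $\Theta(\min\{q,\sqrt p\})$.

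Our schedules are offline, use a constant factor of extra cache space, and apply to all race-free DAGs. The matching lower bounds hold for every schedule that executes each instruction once. They assume that $C_1\ge p$, that each processor has $\Omega(p)$ words of first-level cache, and that cache sizes grow sufficiently from level to level.

## 1 Introduction

A cache-efficient parallel algorithm is usually described by two measures. Its *span* $D$ is the length of the longest path in its DAG. Its *serial cost* $W$ is its running time on one processor, including cache misses. For nested parallel (fork-join) programs these two measures are enough. Once $D$ is small, work stealing runs the program on $p$ processors in time $O(W/p)$, even with several levels of private caches [1, 6].

Fork-join composition can force a task to wait for results that it never uses. The *nested dataflow* (ND) model [11] avoids this with a third construct, "$\leadsto$" (fire), whose rules say which parts of one task depend on which parts of another. Replacing serial compositions by fire constructs can reduce the span while leaving the serial order, and hence $W$, unchanged.

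This is useful only if a scheduler can turn the shorter span into speed. The scheduler of [11] does so for sufficiently regular programs. Its analysis treats every arrow between two cache-sized tasks as a full dependency, and so leaves much of the new parallelism unused. Work stealing can lose locality badly outside the fork-join class [1, 18], but that rules out only one scheduler. We ask how much speedup *any* scheduler can guarantee on a cache hierarchy from small span alone.

**Our Contributions.** The number of cache levels is constant throughout. Section 2 gives the precise assumptions.

- **Private hierarchies.** When first-level misses cost at least $p$ steps and the caches are large and well separated, we find the worst-case speedup of programs of subpolynomial span, for all ratios between the miss costs. With one level it is $\Theta(\sqrt p)$. With two levels whose costs differ by a factor $R$, it is
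$$\Theta\big(\max\{\sqrt p/R,\ (p/R)^{1/3},\ 1\}\big).$$
Thus a second private level can eliminate the speedup altogether.

- **Shared caches.** Suppose that $q$ processors share each second-level cache. Speedup $\Omega(\min\{q,\sqrt p\})$ is always attainable for such programs. Under similar assumptions, it is optimal when $C_2\ge pC_1$, however the higher levels are shared.

- **Hard programs in the ND model.** The lower bounds use programs of logarithmic span, with a fixed finite set of fire rules and no artificial dependencies. Their parameters depend on the machine. The bounds hold even if the serial cost is measured by the parallel cache complexity of [11].

- **Schedulers for arbitrary DAGs.** The matching offline schedules need no regularity. At a loss of $O(\sqrt{\log D})$ in speedup, their running time depends only linearly on the span.

## 2 Programs, Machines and Main Results

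**Programs.** A *program* is a DAG of $N$ unit-time instructions with a topological order, the *serial order*. For an ND program this is the left-to-right order of the spawn tree. Each instruction accesses at most three memory words, at fixed addresses. Programs are *race-free*: if two instructions access a word and one of them writes it, a path joins them. The *depth* of an instruction is the number of vertices on a longest path ending at it. The span $D$ is the largest depth.

**Machine Model: Parallel Memory Hierarchy.** A PMH [3] is a symmetric tree with $p$ processors at the leaves, caches at levels $1,\dots,h$, and unbounded memory at level $h+1$. Each level-$i$ cache serves $q_i$ processors. We write $q=q_2$, which is $p$ if $h=1$. The hierarchy is *private* if $q_1=\dots=q_h=1$.

A level-$i$ cache holds $\kappa q_iM_i$ words, for a fixed $\kappa\ge5$. As in [11], a cache line is one word. A processor performs one action at a time:

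- it executes an instruction whose operands are in its level-1 cache, in one step; or
- it copies a word between levels $i$ and $i+1$ of its path to the root, in $C_i$ steps.

Inputs start in memory, and discarding a copy is free. Sizes and costs are powers of two, with $4\le M_1<\dots<M_h$ and $1\le C_1\le\dots\le C_h$.

A *schedule* specifies all these actions, with full knowledge of the program. It executes each instruction once, after its predecessors, on the same operand values as the serial execution. Unless stated otherwise, hidden constants depend only on $h$ and $\kappa$.

**Metrics.** Let $Q(M)$ be the number of misses of the serial order in an ideal cache of $M$ words. The *size* of a task in a spawn tree is the number of words it accesses. The *parallel cache complexity* $Q^*(M)$ [4, 11] is the total size of the maximal tasks of size at most $M$, plus the number of tree nodes above them. If all strands have size at most $M$, then $Q(M)\le Q^*(M)$. Put
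$$W=N+\sum_{i=1}^hC_i\,Q(M_i),\qquad W^*=N+\sum_{i=1}^hC_i\,Q^*(M_i),\qquad w=C_hM_h .$$
For the machine, put
$$R_i=\frac{C_{i+1}}{C_i},\qquad R=\frac{C_h}{C_1},\qquad \Lambda(s)=\prod_{i<h}\min\{s,R_i\},$$
$$\sigma_{\rm priv}=\max\big(\{1\}\cup\{s\ge1: s^2R\,\Lambda(s)\le p\}\big),\qquad \sigma_{\rm sh}=\min\{q,\sqrt p\}.$$

**Main Results.**

**Theorem 1.** *Let $\sigma^*=\sigma_{\rm sh}$ on any PMH, or $\sigma^*=\sigma_{\rm priv}$ on a private PMH. Every program has schedules with running times*
$$\text{(a)}\ \ O\Big(\frac{W\sqrt{\log 2D}}{\sigma^*}+wD\Big)\qquad\text{and}\qquad\text{(b)}\ \ O\Big(\frac W{\sigma^*}+w\,(2D)^{O(p\log 2p)}\Big).$$

**Theorem 2.** *There is a constant $c=c(h,\kappa)$ with the following property. Suppose that $C_1\ge p$, $M_1\ge8p$ and $M_{i+1}\ge cM_i$ for all $i<h$. Suppose also that either*

*(a) the PMH is private and $\sigma^*=\sigma_{\rm priv}$; or*

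*(b) $h\ge2$, $C_2\ge pC_1$, $M_2\ge cqM_1$ and $\sigma^*=\sigma_{\rm sh}$.*

*Then there are ND programs with $W\to\infty$ and $W\le W^*$ on which every schedule takes time $\Omega(W^*/\sigma^*)$. Their span is $O(\log W)$, with a constant that depends on the machine.*

On a fixed machine, the last term of Theorem 1(b) is negligible when $D=W^{o(1)}$. For such programs, on the machines of Theorem 2, the worst-case speedup is therefore $\Theta(\sigma^*)$.

Both proofs give the same meaning to the equation $p=s\cdot sR\cdot\Lambda(s)$. To reach speedup $s$, a schedule must traverse the data $sR$ times where the serial execution traverses it once. Each traversal must run $s$ times faster than the serial one, which makes it $\Lambda(s)$ times as expensive. All this work must fit into time $W/s$.

## 3 Hard Programs in the ND Model

The program has $n$ *blocks*, each with $k$ *threads* and its own read-only table. All threads of a block read the table in the same order. The serial order interleaves them, so that they share their cache misses. The dependencies between blocks will prevent a fast schedule from doing the same.

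**Parameters.** The parameters $r\le k<2p$ and $n\ge8k$ are powers of two. Under the assumptions of Theorem 2, $k\le C_1$ and $k\le M_1/4$. A table has $A$ words, where $A$ is the least power of two that is at least $cpM_h$. Put
$$L=AR,\qquad H=LC_1=AC_h,\qquad m=\frac{M_1}{4r},\qquad \lambda=\frac{C_1}r,\qquad g=\frac kr .$$
The serial cost of a block will be $O(H)$.

**The Reading Order.** Let $A_i=M_i/2$ for $2\le i\le h$, and let $A_{h+1}=A$, $C_{h+1}=C_h$ and $R_h=1$. Let $A_1=a$, where $a=2^{h+3}R$ if $R\le k$, and $a=1$ otherwise. For large $c$ we have $a\le A_2/64$.

A *level-$i$ visit* takes a list of $A_i$ distinct words. A level-1 visit, called a *run*, reads its list once. For $i\ge2$, a visit makes $R_{i-1}$ *passes*. Each pass permutes the list, cuts it into lists of length $A_{i-1}$, and makes a level-$(i-1)$ visit to each. The permutation depends only on $i$ and on the number of the pass.

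A level-$i$ visit makes $A_iC_i/C_1$ reads. The reading order of a table is one level-$(h+1)$ visit, so it has length $L$.

Call a set of runs *sparse* if, for each $i\ge2$, every level-$i$ visit contains at most $A_i/(64a)$ of them. If $R\le k$, we choose the permutations by the following lemma, proved in Appendix B. Otherwise they are arbitrary.

**Lemma 3.** *If $R\le k$, the permutations can be chosen so that every sparse set of $t$ runs reads at least $2^{-h}at$ distinct words.*

**Light and Heavy Threads.** Thread $(b,y)$ belongs to block $b$ and *lane* $y\in\{1,\dots,k\}$. It has an accumulator $z[y]$ and performs $L$ *steps*. Step $j$ uses the $j$-th word $\theta_j$ in the reading order of the block's table. Below, $f$ stands for an arbitrary unit-time operation.

The thread is *heavy* if $y\equiv b\pmod g$, and *light* otherwise. Each block has $r$ heavy threads. Step $j$ of a light thread is the instruction $z[y]\gets f(z[y],\theta_j)$.

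A heavy thread also owns $m$ *state words*, which we identify with the vertices of an expander. We use the following standard fact (see [15]; edges may be repeated). There is an even constant $d$ such that, for every $m$, some $d$-regular multigraph on $m$ vertices has at least $\min\{|X|,m-|X|\}$ edges leaving each vertex set $X$. The thread follows an Euler tour of this graph repeatedly. Its step $j$ consists of $\lambda$ instructions
$$(z[y],x)\gets f(z[y],x,\theta_j),$$
where $x$ is each time the next state word on the tour.

**The Spawn Tree.** A *list* is a task $s_1\parallel(s_2\parallel\cdots(s_k\parallel\varepsilon))$, with one strand per lane and a final empty strand $\varepsilon$. A *scan* is a list with ";" in place of "$\parallel$". All local arrays are allocated separately for each call. The program is `FOLD` applied to blocks $1,\dots,n$.

```
FOLD(B, in, out), |B| > 1:         FOLD({b}, in, out):
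  list u[y] <- f(in[y])              list z[y] <- f(in[y])
  FOLD(first half of B, u, o1)       SWEEP(b, {1..L})
  list v[y] <- f(u[y], o1[y])        scan out[1] <- 0;
  FOLD(second half of B, v, o2)        out[y+1] <- f(out[y], z[y]), y < k
  list out[y] <- f(o1[y], o2[y])

SWEEP(b, I), |I| > 1:              SWEEP(b, {j}):
  list z[y] <- f(z[y])               list step j of thread (b,y)
  SWEEP(b, first half of I)
  SWEEP(b, second half of I)
  list z[y] <- f(z[y])
```

Formally, thread $(b,y)$ is the chain of all instructions that write $z[y]$ in block $b$.

**Fire Rules.** Each list has an arrow to every list that reads the values it writes. Following [11], $\oplus$ and $\ominus$ denote the source and sink of an arrow, and digits select subtasks. Arrows into scans have type $S$, and all others have type $E$:
$$\oplus\overset{E}{\leadsto}\ominus=\{\oplus1\ ;\ \ominus1,\ \ \oplus2\overset{E}{\leadsto}\ominus2\},\qquad \oplus\overset{S}{\leadsto}\ominus=\{\oplus\overset{E}{\leadsto}\ominus2\}.$$
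Type $E$ joins lane $y$ to lane $y$, and type $S$ joins lane $y$ to lane $y+1$. Arrows that end at an empty strand constrain no instruction.

The parts of each procedure body, at most five, are composed by fire constructs. Every arrow joins two lists, each of which is a part of the body or the first or last list of such a part. These lists lie at bounded depth below the body. Hence finitely many further fire types, independent of all parameters, generate exactly these arrows. The program is race-free, and each generated dependency passes a value from its writer to its reader.

**Claim 4.**

1. *If $b<b'$ and $y<y'$, then all of thread $(b,y)$ precedes all of thread $(b',y')$.*
2. *$W\le W^*=O(nH)$.*
3. *On a fixed machine, $W\ge n$ and $D=O(\log n)$.*

The calculations are in Appendix A.

## 4 Lower Bounds for All Schedulers

Fix a schedule of length $T$, and put $\sigma=nH/T$. By Claim 4, it suffices to choose $k$ and $r$ so that $\sigma=O(\sigma^*)$. We may assume that $\sigma$ exceeds any given constant.

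**Terminology.** The *lifetime* of a thread is the half-open interval from the start of its first instruction to the end of its last. The thread is *live* during this interval. It is *slow* if the interval is longer than $8H/\sigma$, and *fast* otherwise.

Let $v_b$ be the largest number of threads of block $b$ with pairwise disjoint lifetimes. Let $u_b\le v_b$ be the same number for its fast threads. We use the elementary fact that a finite family of intervals with at most $v$ pairwise disjoint members can be pierced by $v$ points.

When a thread starts, at most $2\kappa pM_h+p\le A/2$ words are in caches or in transit. So during its lifetime, processors spend at least $AC_h/2=H/2$ steps loading its table from memory. Different blocks have different tables, and therefore
$$\sum_bv_b\le\frac{2pT}H=\frac{2np}\sigma.\tag{1}$$

The first lemma says that a schedule with large speedup must speed up most individual threads.

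**Lemma 5.** *If $\sigma\ge32p/k$, at most $nk/4$ threads are slow.*

*Proof.* Let $\ell_b(t)$ count the live threads of block $b$ at time $t$. If $b<b'$, Claim 4(1) shows that every live lane of $b'$ is at most every live lane of $b$. Hence
$$\sum_b\max\{\ell_b(t)-1,0\}\le k .$$

Suppose block $b$ has $s_b$ slow threads. Pierce their lifetimes by $v_b$ points, and shrink each lifetime to an interval of length $8H/\sigma$ that still contains one of these points. The shrunken intervals have total length $8s_bH/\sigma$, and their union has length at most $16v_bH/\sigma$. Thus
$$\int\max\{\ell_b(t)-1,0\}\,dt\ \ge\ (s_b-2v_b)\,\frac{8H}\sigma .$$
Sum over $b$ and use $T=nH/\sigma$ and (1). This gives $\sum_bs_b\le nk/8+4np/\sigma\le nk/4$. ∎

A thread can run quickly by moving among processors that have prefetched different parts of the table. The state of a heavy thread makes this unprofitable.

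**Lemma 6.** *Let $j\le h$ satisfy $C_j\ge q_jrC_1$, and suppose $A_2\ge cq_jM_1/2$. Then every heavy thread has lifetime at least $\gamma H/q_j$, for a constant $\gamma>0$.*

*Proof.* Call the processors below a level-$j$ cache a *cluster*. Let $\Delta=C_1M_1/16$ and $X=c'q_jM_1$, where $c'$ is a large integer constant and $c\ge2c'$. We show that $X$ consecutive steps of a heavy thread cannot fit in a time window of length $\Delta$. The lifetime is then at least $\Delta\lfloor L/X\rfloor=\Omega(H/q_j)$.

Suppose that they fit. A *transfer* is a value that the thread writes in one cluster and reads in another, both within the window. Each value is read only once, and we place the transfer at the instruction that reads it. A transfer occupies a processor of the receiving cluster for $C_j$ steps of the window. Each cluster therefore receives at most $q_j\Delta/C_j\le m/4$ transfers, and there are at most $pm/4$ in all.

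Cut the $X\lambda$ instructions that follow the tour into *laps* of $dm/2+1$ consecutive instructions, ignoring a remainder. A lap traverses every edge of the expander. It also includes any instructions $z[y]\gets f(z[y])$ that fall inside it. Call a lap *quiet* if it has fewer than $m/(4d+4)$ transfers. At most $(d+1)p$ laps are not quiet. The number of laps is at least
$$\Big\lfloor\frac{X\lambda}{dm}\Big\rfloor\ge\Big\lfloor\frac{4c'p}{d}\Big\rfloor,$$
so at least half of them are quiet.

In a quiet lap with $t$ transfers, color each state word by the first cluster that accesses it in the lap. At most $t$ state words are accessed by two clusters. An edge with differently colored ends either meets one of these words or causes a transfer of the accumulator. So there are at most $(d+1)t<m/4$ such edges. If no color covered $3m/4$ words, some union of color classes would have size between $m/4$ and $3m/4$, contradicting expansion. Hence one cluster, the *owner* of the lap, accesses at least $3m/4$ state words in it.

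If two quiet laps had different owners, at least $m/2$ state words would be written by the first owner and later accessed by the second. The second would then receive at least $m/2$ transfers. So one cluster owns all quiet laps.

This cluster executes $\Omega(X\lambda)$ instructions of the tour and thus takes part in $\Omega(X)$ steps. Since $X\le A_2$, no table word occurs more than twice among these steps. The cluster therefore reads $\Omega(X)$ distinct table words, with a constant that depends only on $d$. But its level-1 caches hold at most
$$\kappa q_jM_1+q_j(\Delta/C_1+1)\le(\kappa+1)q_jM_1$$
different table words during the window. For large $c'$ this is a contradiction. ∎

The heavy threads form diagonal chains across the blocks. These chains force the fast threads of a typical block to run at many different times.

**Lemma 7.** *Suppose that every heavy thread has lifetime at least $\gamma H$, for a constant $\gamma>0$. If $\sigma>8/\gamma$ and at most $nk/4$ threads are slow, then*
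$$\sum_bu_b=\Omega(n\min\{r\sigma,k\}).$$

*Proof.* Put $e=\lfloor8g/(\gamma\sigma)\rfloor+1$, so that $e\le g$. Let $F(b,y)$ be the latest finishing time of a heavy thread in lane $y$ of blocks $1,\dots,b$, or $0$ if there is none. This is nondecreasing in $b$ and at most $T$.

For each $b\le n-2g$, partition the fast threads of block $b$ into $u_b$ classes, each live at a common instant. Consider a class that is live at time $t$, with lowest lane $y_0$ and highest lane $y_1$. All but at most $e+1$ of its lanes $y$ satisfy $y_0+e\le y<y_1$. Fix such a lane.

Thread $(b,y_1)$ has started by time $t$, so $F(b-1,y)\le t$. Choose $b'\in[b+g,\,b+2g-1]$ with $b'\equiv y\pmod g$. The threads
$$(b'-e+1,\,y-e+1),\ \dots,\ (b'-1,\,y-1),\ (b',y)$$
are heavy and must run one after another. The first of them must wait for $(b,y_0)$, which is still live at time $t$. Consequently
$$F(b+2g-1,y)-F(b-1,y)\ \ge\ e\gamma H .$$

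Summed over all $b\le n-2g$ and all lanes, the nonnegative left sides telescope to at most $2gkT$. Since $n\ge8k$, these blocks contain at least $nk/2$ fast threads. Hence
$$e\gamma H\Big(\frac{nk}2-(e+1)\sum_bu_b\Big)\le\frac{2gknH}\sigma<e\gamma H\,\frac{nk}4 .$$
So $\sum_bu_b>nk/(4e+4)$. The lemma follows because $e=O(1+k/(r\sigma))$. ∎

Finally, on a private hierarchy, each fast thread is expensive.

**Lemma 8.** *Suppose that the PMH is private, $R\le k$ and $\sigma\ge2^{h+8}$. During the lifetime of a fast thread, processors spend $\Omega(H\Lambda(\sigma))$ steps loading its table.*

*Proof.* Moving the thread to another processor takes at least $C_h$ steps, so it moves at most $8A/\sigma$ times. There are $L/a=A/2^{h+3}$ runs. At most a quarter of them therefore involve more than one processor.

For $2\le i\le h+1$, call a level-$i$ visit *late* if the thread takes more than $32hA_iC_i/\sigma$ time to perform it. There are $H/(A_iC_i)$ visits at level $i$, so at most a $1/(4h)$ fraction are late. Hence at least half of all runs are *good*, meaning that they involve one processor and lie in no late visit.

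Fix a processor $P$. For a visit $V$, let $\tau(V)$ be the largest size of a sparse set of good runs that $P$ executes in $V$. If $V$ has level $i\ge2$, let $\Sigma(V)$ be the sum of $\tau$ over its level-$(i-1)$ visits. Then $\tau(V)=\min\{A_i/(64a),\Sigma(V)\}$. We claim that
$$\Sigma(V)\le O(1+R_{i-1}/\sigma)\,\tau(V).\tag{2}$$

This is clear if $\Sigma(V)=\tau(V)$. Otherwise $V$ contains a good run, so it is not late. Take the union of largest sparse sets in its level-$(i-1)$ visits. Cut this union, in time order, into $\phi\ge1$ groups of exactly $A_i/(64a)$ runs and a smaller remainder. Then $\Sigma(V)\le2\phi\,\tau(V)$.

Each group is sparse, so it reads at least $2^{-h-6}A_i$ distinct words by Lemma 3. When the group starts, at most $2\kappa M_{i-1}+1$ words are in, or on their way into, the caches of $P$ below level $i$. For large $c$, this is at most half the number of words read. Each group therefore takes time $\Omega(A_iC_{i-1})$. The groups occupy disjoint time intervals within $V$, and $V$ is not late. Thus $\phi=O(R_{i-1}/\sigma)$, which proves (2).

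Apply (2) at every level, and then apply Lemma 3 to the whole reading order. If $P$ executes $G_P$ good runs, it reads
$$\Omega\Big(aG_P\Big/\prod_{i<h}(1+R_i/\sigma)\Big)$$
distinct table words. Since $a\sum_PG_P\ge AR/2$, these counts sum to $\Omega(A\Lambda(\sigma))$, with a constant independent of $c$. Words that were cached or in transit when the thread started account for at most $2\kappa pM_h+p$ of this sum, which is less than half of it for large $c$. Each remaining pair of a processor and a word requires a load from memory, at cost $C_h$. ∎

**Proof of Theorem 2.**

(a) Let $k$ be the least power of two that is at least $p$, and let $r=\min\{R,k\}$. Lemma 6 applies with $j=h$. Lemmas 5 and 7 then give $\sum_bu_b=\Omega(n\min\{r\sigma,k\})$.

If $r\sigma\ge k$, then (1) gives $\sigma=O(1)$. Otherwise $r=R<k$. Lemma 8 gives $H\Lambda(\sigma)\sum_bu_b=O(pT)$, that is,
$$\sigma^2R\,\Lambda(\sigma)=O(p).$$
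Since $\Lambda$ is nondecreasing, $\sigma=O(\sigma_{\rm priv})$.

(b) If $q\ge\sqrt p$, take the same $k$ and $r=1$. A heavy thread is then a chain of at least $L\lambda=H$ instructions. Lemmas 5 and 7 and inequality (1) give $\min\{\sigma,k\}=O(p/\sigma)$. Hence $\sigma=O(\sqrt p)$.

If $q<\sqrt p$, let $k=r$ be the largest power of two that is at most $p/q$. All threads are heavy, and Lemma 6 applies with $j=2$. If $\sigma>\max\{64,8/\gamma\}\,q$, then all threads are slow, contradicting Lemma 5. Hence $\sigma=O(q)$. ∎

## 5 Schedulers for the ND Model

We now prove Theorem 1 for an arbitrary program. Fix an integer $s\ge1$, the target speedup. We cut the serial order into columns, cut each column by depth into jobs, and give each job to a team of processors. Within a team, one processor executes instructions at any moment. The team's purpose is to perform loads in parallel.

**Columns and Jobs.** Fix an optimal replacement policy for the serial order at each size $M_i$. Charge each instruction $1$, plus $C_i$ for each of its misses at size $M_i$. The charges sum to $W$, and each is $O(w)$. So the serial order can be cut into $S\le1+W/(sw)$ intervals, called *columns*, each of charge $O(sw)$.

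A *job* is either the set of all instructions of a column whose depths lie in an interval, or any set of instructions of a column that have equal depth. A job contains every DAG path between two of its instructions.

**Teams.** There are two kinds, each with a cost $\beta$ for passing a word between members.

- A *sharing team* has $s\le q$ processors with a common ancestor at level 2. Here $\beta=C_1$.
- A *private team* has $s\Lambda(s)$ processors of a private PMH. Here $\beta=C_h$.

**Lemma 9.** *For either kind of team, instructions can be given weights in $[1,w]$ so that every column has weight $O(sw\beta/C_1)$, and a team can execute any job $Z$ in $O(w+\mathrm{weight}(Z))$ steps. The team takes the inputs of $Z$ from memory, leaves its outputs there, and uses at most $5M_i$ words per member at level $i$.*

*Proof.* Suppose an interval is cut greedily into maximal pieces that each access at most $Y\ge4M_i$ words. Every piece except the last has at least $Y/2$ misses at size $M_i$. A column has $O(sw/C_i)$ such misses. So refining any partition of a column in this way adds
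$$O\big(sw/(C_iY)\big)\tag{3}$$
pieces. We refine the column from the top level down, and call the pieces made at level $i$ *level-$i$ segments*. The column itself is the level-$(h+1)$ segment. Level-1 segments always use $Y=4M_1$ and are called *tiles*. In both constructions below, (3) gives $O(sw/(C_1M_1))$ tiles.

*Mark* the last write to each word in each tile. Give an instruction weight $1$, plus $\beta$ for each marked write that it makes. This is at most $w$. A column has $O(sw/C_1)$ marked writes, which gives the bound on its weight.

Call a write *final* if it is unmarked and is the last write of $Z$ to its word in its tile. No instruction of $Z$ in a later tile accesses that word. Otherwise, by race-freedom, the tile's marked write to the word would lie on a path between two instructions of $Z$, and so would belong to $Z$. Thus only marked writes need to be passed to later tiles. Final writes need only reach memory by the end of the job.

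Below, loading a segment means loading the words that $Z$ accesses in it.

*Sharing teams.* Use $Y=4sM_i$ at every level $i\ge2$. By (3), there are $O(w/(C_iM_i))$ level-$i$ segments. At the start of each, the team loads it from level $i+1$ into level $i$. At its end, the team copies the modified words back. With the work divided among the $s$ members, this takes $O(C_iM_i)$ steps per segment and $O(w)$ steps in all.

Within a level-2 segment, take the tiles in *batches* of $s$, one tile per member. The members load their tiles simultaneously. They then execute their instructions of $Z$, one member after another. After a marked write, its value is copied to level 2, and all members that hold the word update their copies simultaneously. This takes $O(\beta)$ steps. Final writes are copied to level 2 at the end of the batch. There are $O(w/(C_1M_1))$ batches, and each spends $O(C_1M_1)$ steps on loading and on final writes.

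*Private teams.* Call level $i\le h$ *active* if $i=1$ or $R_{i-1}>s$. For an active level $i$, let $i^+$ be the next active level, or $h+1$ if there is none. Put $s_i=sC_{i^+-1}/C_i$. The product of these numbers is $s\Lambda(s)$. So we can index the members by one coordinate in $\{1,\dots,s_i\}$ for each active level $i$.

Form segments only at active levels, with $Y=4M_i$. By (3), there are $n_i=O(sw/(C_iM_i))$ of them at level $i$. Within each level-$i^+$ segment, take the level-$i$ segments in batches of $s_i$. Assign the column to the whole team. Assign the $x$-th segment of a batch to those members that are assigned to its parent and have coordinate $x$ at level $i$. Each tile then has exactly one member.

At the start of a batch, the assigned members simultaneously load their own segments from level $i^+$ into level $i$. Words pass through the inactive levels using one spare slot. The segments of the batch are then processed one after another, recursively. After a marked write, its value is copied to memory, and all members simultaneously update all their copies. This takes $O(\beta)$ steps. At the end of the batch, each member copies the results of its final writes from level $i$ to level $i^+$. So at the start of every tile, all of the team's copies of words that $Z$ will still access are current.

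Level $i$ has at most $n_i/s_i+n_{i^+}$ batches, where $n_{h+1}=1$. Each spends $O(M_iC_{i^+-1})$ steps on loading and on final writes. The term $n_i/s_i$ contributes $O(w)$ by the choice of $s_i$. The term $n_{i^+}$ contributes $O(w)$ because either $i^+=h+1$ or $C_{i^+}>sC_{i^+-1}$.

For both kinds of team, the remaining time is spent on instructions and marked writes, and is $O(\mathrm{weight}(Z))$. ∎

**Cutting the Columns.** Form an array with $S$ columns and $D$ rows. Entry $(x,y)$ is the weight of the instructions of column $x$ at depth $y$, divided by $w$. We picture depth as increasing upwards. Every column sum is at most an integer $K=O(s\beta/C_1)$, with $K\ge2$.

A *cutting* partitions each column into intervals, called *pieces*, each of which has weight at most $1$ or is a single entry. Piece $(x,J)$ *precedes* a different piece $(x',J')$ if $x\le x'$ and $\min J\le\max J'$. This relation is acyclic, and it accounts for every DAG edge between different pieces. A *chain* is a sequence of pieces, each preceding the next.

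The difficulty is that a chain can enter a piece at its top and leave at its bottom. It can therefore climb through the same depths many times.

**Lemma 10.** *Every such array has*

*(a) a cutting with $O(KS\log2D)$ pieces in which all chains have length $O(S+D)$;*

*(b) a cutting with $O(KS')$ pieces in which all chains have length $O(S')$, where $S'\le S+(2D)^{O(K\log K)}$.*

*Proof.* A *walk* is a sequence of pieces in which each move goes either to the piece directly above, or to a piece of the next column that shares a row with the current one. Every chain extends to a walk. To get from $(x,J)$ to $(x',J')$, follow row $\min J$ to column $x'$ and then move up. So it suffices to bound walks.

To cut an interval of entries *greedily*, scan it upwards and start a new piece whenever the next entry would bring the current weight above $1$. Any two consecutive pieces then weigh more than $1$ together. So the number of cuts is at most twice the weight of the interval.

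(a) Extend the array by zeros. Cover it by a row of squares of side $D'$, the least power of two that is at least $D$. For a square $G$, let $3G$ be the concentric square of three times its side. Recursively split $G$ into quadrants whenever its side is at least $2$ and the weight of $3G$ exceeds the side of $G$. Call the unsplit squares *leaves*. Cut the columns at leaf boundaries, and then greedily inside each leaf.

A split square adds one cut to each of its columns. For each side length, the weights of the sets $3G$ sum to at most $9KS$. So splitting adds at most $9KS\log D'$ cuts, and the greedy rule adds at most $2KS$.

Consider a walk. At each move between leaves, choose two adjacent entries, one in each of the two pieces. Also choose an entry in the first piece and one in the last. Join consecutive chosen entries by shortest lattice paths. The resulting path never moves left.

Consider a passage through a leaf, other than the first or last, that ends lower than it began. It did not enter through the bottom or leave through the top. So it crosses the leaf from left to right, and descends no farther than it moves right. The total descent is thus at most $S+2D$, and the total ascent is at most $S+3D$. The path has length $O(S+D)$. This bounds the number of moves between leaves, and there are at most $S$ horizontal moves.

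The remaining moves cross greedy cuts in leaves of side at least $2$. It suffices to bound the total weight of the visited leaves of this kind. Repeatedly select a largest such leaf $G$, and discard all those contained in $3G$. Any two selected leaves are at distance at least the larger of their sides. Since the path visits them all, their sides sum to at most its length plus $D'$. For each selected $G$, the weight of $3G$ is at most the side of $G$. So the total weight is $O(S+D)$.

(b) Let $t=\lceil K\ln D\rceil+1$. Append fewer than $K^t$ columns so that their number $S'$ is a multiple of $K^t$. Add weight so that every column sum equals $K$. A cutting of this array restricts to a cutting of the original.

Choose an entry $(X,Y)$ with probability proportional to its weight, and put $X_j=\lceil X/K^j\rceil$. The conditional entropy of $Y$ given $X_j$ is nondecreasing in $j$ and lies in $[0,\ln D]$. Its increments are conditional mutual informations, so some $j<t$ satisfies
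$$I(X_j;Y\mid X_{j+1})\le1/K.\tag{4}$$

Call the columns with a given value of $X_{j+1}$ a *slab*, and those with a given value of $X_j$ a *strip*. A slab has $K$ strips of equal weight. In each slab, the greedy rule, rescaled, cuts the rows into at most $2K$ *bands*. Each band is a single row or has at most $1/K$ of the slab's weight. Cut every column at the band boundaries of its slab, and then greedily inside each band. This gives at most $4K$ pieces per column.

Within a slab, a walk never returns to an earlier strip or a lower band. So it meets at most $3K$ cells, where a cell is the intersection of a strip and a band. Let $\Gamma$ be the union of those cells whose band has more than one row.

Let $\mu$ be the joint distribution of strip and row in the slab, and let $\nu$ be the product of its marginals. Then $\nu(\Gamma)\le3K/K^2=3/K$. Apply the variational inequality $\mathbb E_\mu\psi\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^\psi$ to the indicator $\psi$ of $\Gamma$. This gives
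$$\mu(\Gamma)\le\mathrm{KL}(\mu\|\nu)+6/K .$$
The average of $\mathrm{KL}(\mu\|\nu)$ over the slabs is the left side of (4). The array has weight $KS'$, so the sets $\Gamma$ have total weight at most $7S'$.

The walk therefore crosses at most $14S'$ greedy cuts. It also crosses at most $2S'$ band boundaries and makes at most $S'$ horizontal moves. ∎

**Proof of Theorem 1.** For $\sigma_{\rm sh}$, use sharing teams and put $\Phi(s)=s^2$. For $\sigma_{\rm priv}$, use private teams and put $\Phi(s)=s^2R\Lambda(s)$. In both cases, $\Phi(s)$ is the team size times $s\beta/C_1$. So if $\Phi(s)\le p$, the machine contains $\Omega(Kp/\Phi(s))$ disjoint teams.

Take a cutting from Lemma 10. Each piece of weight at most $1$ becomes a job. An entry of weight $\omega>1$ is split into $O(\omega)$ mutually independent jobs, each of instruction weight at most $2w$. This adds $O(KS)$ jobs and does not lengthen any chain. By Lemma 9, a team can execute any of these jobs in one *round* of $O(w)$ steps.

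In each round, start as many ready jobs as there are teams available. Race-freedom ensures that concurrent jobs do not conflict and that each finds the correct inputs in memory. A round either uses all teams or shortens the longest remaining chain [12]. The number of rounds is therefore at most the number of jobs divided by the number of teams, plus the length of the longest chain.

For (a), take $s=\lfloor\sigma^*/\sqrt{\log2D}\rfloor$. If $s\ge2$, then $\Phi(s)\log2D\le p$, and Lemma 10(a) gives $O(S+D)$ rounds. For (b), take $s=\lfloor\sigma^*\rfloor$. If $s\ge2$, then $\Phi(s)\le p$ and $K=O(p)$, and Lemma 10(b) gives $O(S')$ rounds. Both bounds follow from $S\le1+W/(sw)$.

If either choice gives $s\le1$, use a single sharing team with one processor and execute the columns in order. This takes time $O(W+w)$, which suffices. ∎

## 6 Related Work and Comparison

**Nested Parallelism and Schedulers.** Acar, Blelloch and Blumofe [1] bound the additional misses of work stealing on fork-join programs in terms of the span. Blelloch, Gibbons and Simhadri [6] extend this to private hierarchies, and Cole and Ramachandran [10] treat general schedulers on series-parallel DAGs. Theorem 2 shows that the resulting guarantee of linear speedup does not extend to ND programs under any scheduler.

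Blelloch and Gibbons [5] preserve the serial miss count of an arbitrary DAG on one shared cache with $O(pD)$ additional words. This is consistent with our results, because our caches do not grow with the span.

**Nested Dataflow.** The closest work is that of Dinh, Simhadri and Tang [11], which adapts the space-bounded schedulers of [4] to ND programs. Its running-time theorem assumes high *parallelizability*, measured after cache-sized tasks have been contracted. In our programs, the contracted tasks contain a chain through all $n$ blocks, so that theorem promises them no speedup. Our results show that its hypothesis cannot be replaced by small span. Tang [19] gives further ND algorithms. Blelloch and Gu [7] obtain linear-span fork-join algorithms for several related problems, and note that the ND versions require special schedulers.

**Futures, Pipelines and General DAGs.** The lower bounds of [1], Spoonhower et al. [18], and Herlihy and Liu [13] concern work stealing. Agrawal, Maglalang and Fineman [2] compare static schedules of streaming pipelines on private caches. Papadimitriou and Ullman [17] prove a scheduler-independent trade-off between time and communication for the diamond DAG, whose span is polynomial. Blumofe and Leiserson [8] prove an impossibility result in the same spirit as ours, for space instead of cache traffic.

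Böhnlein, Papp and Yzelman [9] study multiprocessor red-blue pebbling, a synchronous one-level relative of our machine model. They give hardness results and examples comparing one processor with several. We know of no earlier characterization of the speedup that small span guarantees for general DAGs on a multilevel hierarchy.

**Techniques.** Cutting an execution into segments with small working sets goes back to Hong and Kung [14]. Moving a sequential computation among caches filled in advance appears in inter-core prefetching [16], and a related idea appears in the zipper gadget of [9]. Lemma 10(a) uses a Calderón–Zygmund stopping rule and a Vitali covering. Lemma 10(b) is an entropy-increment argument of the kind used by Tao [20]. Lemma 3 adapts the usual probabilistic construction of expanders [15].

**Limitations.** Our schedules are offline, and the hard programs are constructed for the purpose. We do not determine the worst-case speedup when $C_1<p$, or for hierarchies with shared caches when $C_2<pC_1$. We also do not know whether the factor $\sqrt{\log D}$ in Theorem 1(a) is necessary.

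## Appendix A: Span and Cache Complexity Calculations

*Proof of Claim 4.*

(1) The scan of block $b$ gives a path from the end of thread $(b,y)$ to `out[y']`. Consider the `FOLD` call that separates $b$ from $b'$. The path continues in lane $y'$, upwards through the last lists of calls, to the middle list of this call. It then descends through first and middle lists to the start of thread $(b',y')$.

(2) A block has $O(L(k+r\lambda))=O(H)$ instructions, since $k\le C_1$. There are $O(nk)$ other instructions. So $N=O(nH)$.

Suppose that disjoint tasks of size at most $M$ cover all strands. Each lies in a maximal task of size at most $M$, and size is subadditive. Hence $Q^*(M)$ is at most $M+1$ times the number of these tasks.

The accumulators and state words of a block occupy $k+rm\le M_1/2$ words. For $i=1$, take the `SWEEP` calls on $M_1/2$ consecutive reads. For $2\le i\le h$, take the calls that perform level-$i$ visits. Such calls exist because visits are aligned intervals whose lengths are powers of two. In either case, a block has $2H/(C_iM_i)$ such calls, and each has size at most $M_i$.

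The lists outside these calls number $O(nH/(C_iM_i))$, and each has size at most $3k\le M_i$. Thus $C_iQ^*(M_i)=O(nH)$ at every level, and $W^*=O(nH)$. Every strand has size at most $M_1$, so $W\le W^*$.

(3) Clearly $W\ge N\ge n$. A path moves to a higher lane whenever it passes through a block, and it never moves to a lower lane. So it meets $O(k)$ blocks. The number of instructions in a block does not depend on $n$. Between blocks, the path goes up and then down the `FOLD` tree, through $O(\log n)$ instructions. ∎

## Appendix B: Choosing the Permutations

*Proof of Lemma 3.* We prove by induction on $i\le h+1$ that the permutations up to level $i$ can be chosen so that any sparse set of $t$ runs in a level-$i$ visit reads at least $2^{1-i}at$ distinct words. This is immediate for $i=1$.

For $i\ge2$, choose the level-$i$ permutations independently and uniformly. Fix a sparse set of $t\ge1$ runs, specified by their places in the visit, and put $x=at/A_i\le1/64$.

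By induction, these runs read at least $\ell=2^{2-i}at$ distinct pairs consisting of a pass and a position in its permuted list. These pairs do not depend on the level-$i$ permutations. Reveal the words at $\ell$ such pairs, one at a time. Each repeats an earlier word with conditional probability at most $at/(A_i-at)\le2x$. Since $a=2^{h+3}R$, the probability of at least $\ell/2$ repetitions is at most
$$2^\ell(2x)^{\ell/2}\le x^{\ell/4}\le x^{4Rt}.$$

The visit has at most $RA_i/a$ runs, so there are at most $(3R/x)^t$ sets of $t$ runs. Moreover,
$$3Rx^{4R-1}\le3R\cdot64^{-3R}<\tfrac13 .$$
The probability that some sparse set fails is therefore at most $\sum_{t\ge1}3^{-t}<1$. So some choice of permutations works for all sparse sets. ∎
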